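\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\cl}{cl}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title[The reachable set of a non uniform tentacle]{The Stationary Reachable Set of an Octopus Tentacle with a Non Uniform Curvature Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the points that the tip of an inextensible tentacle can reach at equilibrium, when its curvature is bounded by an arbitrary integrable, almost everywhere positive function of the arclength. The reachable set is described by two explicit families of inequalities, and each of its points is attained with at most four arcs, each either straight or fully bent. The strict inequalities describe the points attained by smooth controls vanishing at the tip, apart from the tip of the straight tentacle. We then study the boundary. Two arcs suffice there if the integral of the bound is at most $\pi$, three suffice if it is at most $2\pi$, and both thresholds are sharp. This settles a question left open by Cacace, Lai and Loreti: their two-arc description, obtained for constant bounds, extends to all bounds with integral at most $\pi$, and for each larger value it fails for some smooth increasing bound.
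\end{abstract}
\maketitle

\section{Introduction}
An octopus tentacle does not bend equally well along its length, and the same is true of the tapered soft manipulators that imitate it. We ask which points such an arm can touch with its tip. In the model of Cacace, Lai and Loreti \cite{CLL}, the equilibrium associated with a stationary control $u:[0,1]\to[-1,1]$ is a clamped planar curve of unit length. After a rotation, and in complex notation, it solves
\begin{equation}\label{sys}
q_s=e^{i\theta},\qquad \theta_s=\omega(s)u(s),\qquad q(0)=0,\qquad\theta(0)=0 .
\end{equation}
The curvature bound $\omega$, called $\bar\omega$ in \cite{CLL}, is determined by the elastic parameters. Throughout the paper we assume only that
\begin{equation}\label{H}
\omega\in L^1(0,1),\qquad \omega>0\quad\text{a.e.},
\end{equation}
and we set $\Theta(s):=\int_0^s\omega$ and $\Omega:=\Theta(1)$. We denote by $R'$ the set of tips $q(1)$ given by measurable controls, and by $R$ the set given by the controls in
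$$\mathcal A:=\{u\in C^2([0,1]) : |u|\le1,\ u(1)=u_s(1)=0\}.$$

The reachability result of \cite[Proposition 3]{CLL} concerns constant $\omega$. It asserts that $R=\intr R'$, and that every point of $\partial R$ is the tip of a curve of class $CL$ (a fully bent arc and a segment) or $CC$ (two fully bent arcs). On the basis of simulations, its authors expect the same for non constant $\omega$, and leave the proof open. That case is the natural one for the model, since a constant bound forces one of its parameters to blow up at the tip.

We describe both $R'$ and $R$ for every $\omega$ satisfying \eqref{H}. Let $w=re^{\pm i\beta}$ be a target, with $\beta\in[0,\pi]$, and let $[x]$ be the truncation of $x$ to $[-\pi,\pi]$. Our main result, Theorem \ref{main}, states that $w\in R'$ if and only if
\begin{align*}
\int_0^1\cos[\Theta(s)-\beta+t]\,ds&\le r\cos t&&\forall t\in[0,\pi],\\
\max_{\phi\in\RR}\int_a^1\cos[\Theta(s)-\phi]\,ds&\le\max_{0\le\chi\le\pi}\left\{\int_0^a\cos\big((\chi-\Theta(s))_+\big)ds-r\cos(\beta+\chi)\right\}&&\forall a\in[0,1].
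\end{align*}
The proof constructs a control with at most three switches that reaches $w$. The same inequalities characterize the tips of space curves with curvature at most $\omega$.

The set $R$ consists of the tip of the straight tentacle and of the points where all the inequalities are strict (Theorem \ref{smooth}). It agrees with $\intr R'$ away from the symmetry axis. On the axis, the identity $R=\intr R'$ needs a correction even for constant $\omega$. The tip of the straight tentacle always lies in $R\cap\partial R'$, and for $\omega\equiv2\pi+\arccos(23/27)$ there is an interior point of $R'$ outside $R$ (Proposition \ref{critical}).

The next table gives the number of arcs that suffice to reach every point of $\partial R$ and of $\partial R'$ (Theorems \ref{arcs} and \ref{sharp}).
\medskip
\begin{center}
\begin{tabular}{l|c|l}
Curvature bound & Arcs & Comment\\
\hline
constant & 2 & known \cite{CH,CLL}, recovered here\\
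any, with $\Omega\le\pi$ & 2 & can fail for each $\Omega>\pi$\\
any, with $\Omega\le2\pi$ & 3 & can fail for each $\Omega>2\pi$\\
any & 4 & valid for all points of $R'$
\end{tabular}
\end{center}
\medskip
Two lines of earlier work are close to ours.

\medskip
\noindent{\em The Dubins car}. For constant $\omega$, system \eqref{sys} is the car of Markov and Dubins \cite{Du}. Its set of reachable positions was determined by Cockayne and Hall \cite{CH}, on whose theorem \cite{CLL} relies. Final orientations are included in \cite{PPF}, and the thesis \cite{Th} applies the Dubins problem to workspaces of continuous manipulators. Bae et al.\ \cite{Bae} prove that, for a constant bound in $\RR^3$, the reachable positions form the solid of revolution of the planar set. Optimal reaching and grasping for the tentacle model are studied further in \cite{CLL2,CLL3}. We know of no earlier description of the reachable set for a general bound.

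\medskip
\noindent{\em Schur's bow lemma}. This classical theorem \cite{Sc} says that a curve which bends less than a convex planar arc of the same length has a chord at least as long. See \cite{Su} for a modern account, \cite{OR} for a polygonal version with joint limits, and \cite{GS} for a recent quantitative form. Our necessary conditions come from the idea of its usual proof, which is to project the curve on its tangent at an intermediate point. What we add is a converse. After truncation of the angles, such projections give a complete list of obstructions, with no convexity assumption and no restriction on $\Omega$. The maximum principle is not needed.

\medskip
Section \ref{Sec:est} contains the two estimates on which everything rests. In Section \ref{Sec:reach} we characterize $R'$ and $R$. Section \ref{Sec:bd} deals with the number of arcs on the boundary and with the examples.

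\section{Two estimates for the equilibria}\label{Sec:est}
In this section we cut the tentacle at a point $a\in[0,1]$. We bound from below the chord of the part beyond $a$, and then we compute how far from a target the part before $a$ can go.

We identify $\RR^2$ with $\CC$. The scalar product is $v\cdot v'$, and $d(v,v')\in[0,\pi]$ is the angle between two nonzero vectors. We write $(x)_+=\max\{x,0\}$ and $[x]=\max\{-\pi,\min\{x,\pi\}\}$. The function $\cos[x]$ is even, nonincreasing in $|x|$ and of class $C^1$, with derivative $-\sin[x]$.

A \emph{control} is a measurable map $u:[0,1]\to[-1,1]$, and $q=q[u]$ is the corresponding solution of \eqref{sys}. Since $q[-u]=\overline{q[u]}$, both $R$ and $R'$ are symmetric about the real axis. A control is \emph{of type} $(c_1,\dots,c_k)$, with $c_j\in\{0,\pm1\}$, if it takes these values a.e.\ on $k$ consecutive, possibly empty, intervals covering $[0,1]$. We then say that it has \emph{at most $k$ arcs}. The classes $CL$ and $CC$ correspond to the types $(\pm1,0)$ and $(\pm1,\mp1)$.

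By \eqref{H}, the function $\Theta$ is continuous and strictly increasing. Every solution satisfies
\begin{equation}\label{lip}
d\big(q_s(s),q_s(s')\big)\le|\Theta(s)-\Theta(s')|\qquad\text{for }s,s'\in[0,1].
\end{equation}

\subsection{A projection estimate}
We begin with the inequality behind the bow lemma, in truncated form and with its equality case.

\begin{proposition}\label{proj}
Let $q=q[u]$, $0\le a\le b\le1$ and $\phi\in\RR$. Let $v$ be a unit vector such that
\begin{equation}\label{adapted}
d(q_s(s),v)\le|\Theta(s)-\phi|\qquad\text{for }s\in[0,1].
\end{equation}
Then
$$v\cdot(q(b)-q(a))\ge\int_a^b\cos[\Theta(s)-\phi]\,ds .$$
If $a<b$ and equality holds, then $d(q_s,v)=|[\Theta-\phi]|$ on $[a,b]$, and $|u|=\one_{\{|\Theta-\phi|<\pi\}}$ a.e.\ in $(a,b)$.
\end{proposition}
\begin{proof}
Set $\alpha(s)=d(q_s(s),v)$. Then $0\le\alpha\le|[\Theta-\phi]|\le\pi$ and $v\cdot q_s=\cos\alpha$, which gives the inequality. In case of equality, $\alpha=|[\Theta-\phi]|$ on $[a,b]$ by continuity. If $0<|\Theta-\phi|<\pi$ on $[s,s']\subset[a,b]$, we get
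$$\int_s^{s'}\omega=|\alpha(s')-\alpha(s)|\le\int_s^{s'}\omega|u|,$$
so $|u|=1$ a.e.\ there. Where $|\Theta-\phi|>\pi$ we have $q_s\equiv-v$, so $u=0$ a.e.
\end{proof}

By \eqref{lip}, condition \eqref{adapted} holds in each of the following cases:
\begin{align}
&\phi\le0\quad\text{and}\quad d(v,1)=-\phi;\label{v1}\\
&\phi>0\quad\text{and}\quad v=q_s(c),\ \text{ where }\Theta(c)=\min\{\phi,\Omega\}.\label{v2}
\end{align}
For $a\in[0,1]$ we define
$$g(a,\phi):=\int_a^1\cos[\Theta(s)-\phi]\,ds,\qquad m(a):=\max_{\phi\in\RR}g(a,\phi).$$
We have $g_\phi(a,\phi)=\int_a^1\sin[\Theta-\phi]\,ds$. This is nonnegative for $\phi\le\Theta(a)$ and nonpositive for $\phi\ge\Omega$. If $a<1$, it is nonzero at $\phi=\Theta(a)$ and at $\phi=\Omega$. Hence the maximum exists, $m$ is continuous, and
\begin{equation}\label{range}
\Theta(a)<\phi<\Omega\qquad\text{for every maximizer $\phi$ of $g(a,\cdot)$, if $a<1$}.
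\end{equation}

We also record the effect of the extremal control. If $u=\one_{\{|\Theta-\phi|<\pi\}}$ on $(a,1)$, then $\theta-[\Theta-\phi]$ is constant on $[a,1]$, and therefore
\begin{equation}\label{tail}
q(1)-q(a)=q_s(a)\,e^{-i[\Theta(a)-\phi]}\big(g(a,\phi)+ig_\phi(a,\phi)\big).
\end{equation}

\subsection{Moving away from a target}
For $w\in\CC$ we set $r=|w|$ and $\beta=d(w,1)$, with the convention $\beta=\pi$ if $w=0$. We define
$$f(a,\chi):=\int_0^a\cos\big((\chi-\Theta(s))_+\big)ds-r\cos(\beta+\chi),\qquad M(a,w):=\max_{0\le\chi\le\pi}f(a,\chi).$$
For $\chi\in[0,\pi]$, let $p^\chi$ be the solution with $\theta=-\min\{\Theta,\chi\}$. Its control is of type $(-1,0)$. Since
$$f_\chi(a,\chi)=r\sin(\beta+\chi)-\int_0^a\sin\big((\chi-\Theta(s))_+\big)ds,$$
we have, when $\im w\ge0$,
\begin{equation}\label{head}
e^{i\chi}\big(p^\chi(a)-w\big)=f(a,\chi)-if_\chi(a,\chi).
\end{equation}
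The next proposition shows that one configuration is farthest from $w$ for all $a$ at once. It performs the familiar manoeuvre of turning away from $w$ and then going straight.

\begin{proposition}\label{far}
Let $\im w\ge0$.
\begin{enumerate}
\item[(i)] For $a>0$, the function $f(a,\cdot)$ has a unique maximizer $\chi_a$ in $[0,\pi]$. Moreover $f_\chi(a,\cdot)$ is positive on $(0,\chi_a)$, zero at $\chi_a$, and negative on $(\chi_a,\pi]$.
\item[(ii)] We have $M(a,w)=\max_u|q[u](a)-w|$, and this is positive for $a>0$. If $a>0$ and $q=q[u]$ attains the maximum, then $|u|=\one_{\{\Theta<\chi_a\}}$ a.e.\ in $(0,a)$, and
$$d\big(q_s(a),q(a)-w\big)=(\chi_a-\Theta(a))_+ .$$
\item[(iii)] Let $p=p^{\chi_1}$ and $z(a)=(w-p(a))/p_s(a)$. Then $|z(a)|=M(a,w)$ and $\im z(a)\ge0$ for all $a\in[0,1]$. If $w=0$, then $z(a)=-a$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The integral in $f_\chi$ is positive for $\chi\in(0,\pi]$. Hence $f_\chi<0$ at every such $\chi$ with $\chi\ge\pi-\beta$. On $(0,\pi-\beta)$, the derivative $f_\chi$ has the sign of
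$$r-\int_0^a\frac{\sin((\chi-\Theta(s))_+)}{\sin(\beta+\chi)}\,ds .$$
This function is strictly decreasing in $\chi$. Indeed, the integrand vanishes for $\chi\le\Theta(s)$, and for $\chi>\Theta(s)>0$ its derivative is $\sin(\beta+\Theta(s))/\sin^2(\beta+\chi)>0$. Since $f_\chi$ is continuous and $f_\chi(a,0)=r\sin\beta\ge0$, the claim follows.

(ii) Let $v$ be a unit vector with $v\cdot(q(a)-w)=|q(a)-w|$, and let $\chi=d(v,1)$. By \eqref{v1}, Proposition \ref{proj} applies on $[0,a]$ to the vector $-v$, with $\phi=\chi-\pi$. It gives
$$v\cdot q(a)\le\int_0^a\cos\big((\chi-\Theta)_+\big)ds .$$
Splitting $v$ and $w$ into components along the real axis and orthogonal to it, we also get
$$v\cdot w\ge r\cos\beta\cos\chi-r\sin\beta\sin\chi=r\cos(\beta+\chi).$$
Thus $|q(a)-w|\le f(a,\chi)\le M(a,w)$. By \eqref{head}, this bound is attained by $p^\chi$ when $\chi$ maximizes $f(a,\cdot)$. For $a>0$ the maximum is positive, because $u\equiv0$ and $u\equiv1$ give different points $q(a)$. If $a>0$ and $|q(a)-w|=M(a,w)$, then $\chi=\chi_a$ and equality holds in Proposition \ref{proj}. This gives the remaining assertions.

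(iii) The case $a=0$ is clear, so let $a>0$. We have $f_\chi(a,\chi)=f_\chi(1,\chi)$ whenever $\chi\le\Theta(a)$. By (i), this implies
$$\min\{\chi_a,\Theta(a)\}=\min\{\chi_1,\Theta(a)\}=:\eta .$$
Hence $p=p^{\chi_a}=p^\eta$ on $[0,a]$, and $p_s(a)=e^{-i\eta}$. It follows that $|z(a)|=M(a,w)$, and \eqref{head} gives $\im z(a)=f_\chi(a,\eta)\ge0$. If $w=0$, then $\chi_1=0$ and $p(a)=a$.
\end{proof}

\section{The reachable set}\label{Sec:reach}
We now show that the two estimates are the only obstructions to reaching a target. We treat measurable controls first, and then the smooth controls of the tentacle model.

\subsection{Characterization}
For a target $w$, with $r$ and $\beta$ as above, consider the conditions
\begin{align}
g(0,\beta-t)&\le r\cos t&&\text{for all }t\in[0,\pi],\tag{I}\label{I}\\
m(a)&\le M(a,w)&&\text{for all }a\in[0,1].\tag{II}\label{II}
\end{align}

\begin{theorem}\label{main}
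Assume \eqref{H}. A point $w$ belongs to $R'$ if and only if it satisfies \eqref{I} and \eqref{II}. Every $w\in R'$ with $\im w\ge0$ is reached by a control of type $(-1,0,1,0)$. If equality holds in \eqref{I} for some $t$, it is reached by a control of type $(1,0)$. For $\im w\le0$ the same holds with opposite signs.
\end{theorem}
\begin{proof}
By symmetry we assume $w=re^{i\beta}$.

\emph{Necessity.} Let $q(1)=w$. Fix $t\in[0,\pi]$ and set $\phi=\beta-t$. If $\phi\le0$, we take $v=e^{i\phi}$, which satisfies \eqref{v1} and $v\cdot w=r\cos t$. If $\phi>0$, we take $v$ as in \eqref{v2}. Then $d(v,1)\le\phi$ by \eqref{lip}, so $d(v,e^{i\beta})\ge\beta-\phi=t$. In both cases Proposition \ref{proj} yields
\begin{equation}\label{chainI}
g(0,\beta-t)\le v\cdot w\le r\cos t .
\end{equation}
Condition \eqref{II} is trivial at $a=1$, since $m(1)=0$. For $a<1$, let $\phi$ maximize $g(a,\cdot)$. It is positive by \eqref{range}, and we take $v$ as in \eqref{v2}. Propositions \ref{proj} and \ref{far} give
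\begin{equation}\label{chainII}
m(a)\le v\cdot(w-q(a))\le|w-q(a)|\le M(a,w).
\end{equation}

\emph{Sufficiency.} We follow the curve $p$ of Proposition \ref{far}(iii) until the analogue of \eqref{I} for the rest of the tentacle becomes an equality. Write
$$z(a)=\rho(a)e^{i\gamma(a)},\qquad \rho(a)=M(a,w),\qquad\gamma(a)\in[0,\pi],\qquad\gamma(0)=\beta .$$
The function $\gamma$ is continuous. Indeed, $z$ never vanishes if $w\ne0$, while $\gamma\equiv\pi$ if $w=0$. Define
$$P(a,t):=g\big(a,\Theta(a)+\gamma(a)-t\big)-\rho(a)\cos t,\qquad F(a):=\max_{0\le t\le\pi}P(a,t).$$
Then $F$ is continuous, $F(0)\le0$ by \eqref{I}, and $F(1)=\rho(1)>0$. We choose $a\in[0,1)$ with $F(a)=0$, taking $a=0$ if equality occurs in \eqref{I}. Let $t$ maximize $P(a,\cdot)$, and set $\phi=\Theta(a)+\gamma(a)-t$. We claim that
$$P_t(a,t)=\rho(a)\sin t-g_\phi(a,\phi)=0 .$$
This is clear if $0<t<\pi$. If $t=\pi$, then $\phi\le\Theta(a)$, so $P_t(a,t)=-g_\phi(a,\phi)\le0$, and maximality gives the opposite inequality. If $t=0$, then $F(a)=0$ and \eqref{II} give
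$$g(a,\phi)=M(a,w)\ge m(a).$$
So $\phi$ maximizes $g(a,\cdot)$ on $\RR$, and $g_\phi(a,\phi)=0$. The claim is proved.

The equations $P=P_t=0$ say that $g(a,\phi)+ig_\phi(a,\phi)=\rho(a)e^{it}$. Let $u$ be the control of $p$ on $(0,a)$, and let $u=\one_{\{|\Theta-\phi|<\pi\}}$ on $(a,1)$. Since $\Theta(a)-\phi=t-\gamma(a)\in[-\pi,\pi]$, the second piece equals $\one_{\{\Theta<\phi+\pi\}}$. Thus $u$ is of type $(-1,0,1,0)$, and of type $(1,0)$ if $a=0$. By \eqref{tail},
$$q[u](1)=p(a)+p_s(a)e^{i(\gamma(a)-t)}\rho(a)e^{it}=p(a)+p_s(a)z(a)=w. \qedhere$$
\end{proof}

In particular, $R'$ is the continuous image of two closed simplices of switching points, so it is compact. It also coincides with the set reached by piecewise continuous controls, which is the definition used in \cite{CLL}.

The necessity part does not depend on the curve being planar. This extends the description in \cite{Bae} to non uniform bounds.

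\begin{proposition}\label{space}
Assume \eqref{H} and let $N\ge2$. Consider the curves $q\in W^{2,1}((0,1);\RR^N)$ with $q(0)=0$, $q_s(0)=e_1$, $|q_s|=1$ and $|q_{ss}|\le\omega$ a.e. Their tips are exactly the points $w$ that satisfy \eqref{I} and \eqref{II} with $r=|w|$ and $\beta=d(w,e_1)$, where $\beta=\pi$ if $w=0$. Each of these points is reached by a planar curve with at most four arcs.
\end{proposition}
\begin{proof}
Identify a plane through $0$, $e_1$ and $w$ with $\CC$, so that $e_1=1$ and $w=re^{i\beta}$. Sufficiency follows from Theorem \ref{main}. Conversely, every curve in the statement satisfies \eqref{lip}. The proofs of \eqref{chainI} and \eqref{chainII} use only \eqref{lip}, the triangle inequality for $d$, and the bound $v\cdot w\ge r\cos(\beta+d(v,e_1))$ for unit vectors $v$. All three hold in $\RR^N$.
\end{proof}

\subsection{Smooth controls}
We return to the plane. Let $S$ be the set of points at which all the inequalities in \eqref{I} and \eqref{II} are strict.

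Controls that reach a point outside $S$ are rigid. Suppose that $q[u](1)=w\notin S$ and $\im w\ge0$. If equality occurs in \eqref{I}, then \eqref{chainI} and Proposition \ref{proj} show that $|u|\in\{0,1\}$ a.e. If equality occurs in \eqref{II} at $a$, then $a<1$, because $M(1,w)>0$. For any maximizer $\phi$ of $g(a,\cdot)$, all the inequalities in \eqref{chainII} are then equalities. By Propositions \ref{proj} and \ref{far}(ii),
\begin{equation}\label{rigid}
|u|=\one_{\{\Theta<\chi_a\}}\ \text{ a.e.\ in }(0,a),\qquad |u|=\one_{\{|\Theta-\phi|<\pi\}}\ \text{ a.e.\ in }(a,1),
\end{equation}
where the first condition is void if $a=0$.

\begin{theorem}\label{smooth}
Assume \eqref{H}. Then
$$R=S\cup\{1\},\qquad \intr R=S,\qquad \cl R=R',$$
and hence $\partial R'\subseteq\partial R=R'\setminus S$. Every point of $S$ is reached by some $u\in C_c^\infty(0,1)$ with $|u|<1$. Moreover,
$$R\setminus\RR=(\intr R')\setminus\RR .$$
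\end{theorem}
\begin{proof}
Suppose that $u\in\mathcal A$ reaches a point outside $S$. Then $|u|\in\{0,1\}$ a.e., so $u\equiv0$ by continuity and the condition $u(1)=0$. Thus $R\subseteq S\cup\{1\}$. The point $1$ is reached by $u\equiv0$. It is not in $S$, since it gives equality in \eqref{I} at $t=\pi$. It is not interior to $R'$, which lies in the closed unit disc.

Now let $w\in S$. Replacing $\omega$ by $\lambda\omega$, with $0<\lambda<1$, changes each of $g$, $m$ and $M$ by at most $(1-\lambda)\Omega$. By compactness of the ranges of $t$ and $a$, the point $w$ still satisfies \eqref{I} and \eqref{II} for some such $\lambda$. By Theorem \ref{main}, it is reached in the original system by a control $u$ with $|u|\le\lambda$.

The derivative of the map $E(u)=q[u](1)$ in a direction $\zeta\in C_c^\infty(0,1)$ is
$$E'(u)\zeta=i\int_0^1\omega(s)\zeta(s)\big(w-q(s)\big)\,ds .$$
Since $w\ne1$, the curve $q$ is not contained in a line. As $\omega>0$ a.e., there are $\zeta_1,\zeta_2\in C_c^\infty(0,1)$ whose images under $E'(u)$ are linearly independent over $\RR$. Choose a closed disc $D\subset\RR^2$ centered at $0$, so small that
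$$\Phi(x):=E(u+x_1\zeta_1+x_2\zeta_2)$$
is a diffeomorphism of $D$ onto its image, and that $|x_1\zeta_1+x_2\zeta_2|<1-\lambda$ for $x\in D$. Take $u_n\in C_c^\infty(0,1)$ with $|u_n|\le\lambda$ and $u_n\to u$ a.e., and define $\Phi_n$ with $u_n$ in place of $u$. Then
$$\sup_D|\Phi_n-\Phi|\le\int_0^1\omega|u_n-u|\to0 .$$
By the stability of the Brouwer degree, $\Phi_n(D)$ contains a neighborhood of $w$ for large $n$. Hence $w\in\intr R$, and $w$ is reached by a control of the stated kind. This proves $R=S\cup\{1\}$ and $\intr R=S$. Approximating an arbitrary control a.e.\ in the same way gives $R'\subseteq\cl R$, and equality follows since $R'$ is compact.

It remains to show that every $w\in R'\setminus S$ with $\im w>0$ is a limit of unreachable points. Suppose that equality holds in \eqref{I} at $t$. Then \eqref{I} is violated if we slightly decrease $r$ when $t=0$, increase $r$ when $t=\pi$, or increase $\beta$ and $t$ by the same amount when $0<t<\pi$. Suppose instead that equality holds in \eqref{II} at $a$. By Proposition \ref{far}(ii) and symmetry,
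\begin{equation}\label{Mxy}
M(a,x+iy)^2=\max_u\Big\{\big(x-\re q[u](a)\big)^2+\big(|y|+|\im q[u](a)|\big)^2\Big\}.
\end{equation}
This is strictly increasing in $|y|$, so the points just below $w$ violate \eqref{II}.
\end{proof}

\section{The boundary of the reachable set}\label{Sec:bd}
Four arcs reach every point of $R'$. Here we find how many of them can be spared on the boundary, in terms of $\Omega$. We close with an example on the symmetry axis for a constant bound.

\subsection{The number of arcs}
We shall need the value of $m$ for a constant bound $\omega\equiv\Omega$. In that case $\Omega\,g(a,\phi)=\int_{\Omega a}^{\Omega}\cos[x-\phi]\,dx$. Since $\cos[x]$ is even and nonincreasing in $|x|$, the midpoint $\phi=\Omega(1+a)/2$ is a maximizer. With $\ell=\Omega(1-a)$ we obtain
\begin{equation}\label{mconst}
\Omega\,m(a)=\begin{cases}2\sin(\ell/2)&\text{if }\ell\le2\pi,\\ 2\pi-\ell&\text{if }\ell>2\pi.\end{cases}
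\end{equation}

\begin{theorem}\label{arcs}
Assume \eqref{H} and let $w\in\partial R$; this includes every $w\in\partial R'$. If $\Omega\le\pi$, or if $\omega$ is constant, then $w$ is the tip of a curve of class $CL$ or $CC$. If $\Omega\le2\pi$, then $w$ is reached by a control with at most three arcs.
\end{theorem}
\begin{proof}
We may assume $\im w\ge0$. By Theorem \ref{smooth}, $w\in R'\setminus S$. If equality occurs in \eqref{I}, Theorem \ref{main} gives a curve of class $CL$. Otherwise equality occurs in \eqref{II} at some $a<1$. Let $\phi$ be any maximizer of $g(a,\cdot)$, and let $u$ be a control of type $(-1,0,1,0)$ that reaches $w$. By \eqref{rigid}, the zero set of $u$ is, up to a null set, the union of the two intervals
$$J_1=\{s\in(0,a]:\Theta(s)>\chi_a\}\cup\{s\in[a,1]:\Theta(s)<\phi-\pi\},\qquad J_2=\{s:\Theta(s)>\phi+\pi\}.$$
We claim that
\begin{equation}\label{J}
J_1\ne\emptyset\ \Longrightarrow\ \phi\ge\Theta(a)+\pi\ \text{ and }\ \phi>\pi,\qquad\qquad J_2\ne\emptyset\ \Longrightarrow\ \phi<\Omega-\pi .
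\end{equation}
The only case that needs an argument is $a>0$ and $\Theta(a)>\chi_a$. By Proposition \ref{far}(ii), $q_s(a)$ is then the direction of $q(a)-w$. Equality in \eqref{chainII} shows that the vector $v$ used there is the direction of $w-q(a)$. So $\pi=d(q_s(a),v)\le\phi-\Theta(a)$, by \eqref{adapted} and \eqref{range}. This proves \eqref{J}.

Recall that $0<\phi<\Omega$. If $\Omega\le\pi$, both intervals are empty, and $u$ is of type $(-1,1)$. If $\Omega\le2\pi$, at least one is empty. The zero set of $u$ is then at most one interval, and $u$ has at most three arcs.

Finally, let $\omega$ be constant and take $\phi=\Omega(1+a)/2$, so that $\phi-\Theta(a)=\Omega-\phi=\ell/2$. Since $m(a)=M(a,w)\ge0$, formula \eqref{mconst} gives $\ell\le2\pi$. Hence $J_2$ is empty. If $J_1$ were not empty, we would have $\ell=2\pi$, so $M(a,w)=0$. This forces $a=0$ and $\phi=\pi$, contrary to \eqref{J}. Again $u$ is of type $(-1,1)$.
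\end{proof}

\subsection{Sharpness of the thresholds}
Our examples are tentacles with a long stiff portion. We certify their boundary points as follows. Let $a\in(0,1)$ and $\chi\in(0,\pi)$, and suppose that $w\in R'$ satisfies
\begin{equation}\label{cert}
w=p^\chi(a)-m(a)e^{-i\chi},\qquad \im w>0 .
\end{equation}
By \eqref{head}, $f(a,\chi)=m(a)$ and $f_\chi(a,\chi)=0$. Proposition \ref{far}(i) gives $\chi_a=\chi$, and so $M(a,w)=m(a)$. By Theorem \ref{smooth}, $w\in\partial R'$. Moreover, \emph{every} control that reaches $w$ satisfies \eqref{rigid}.

\begin{theorem}\label{sharp}
In both statements, $c_n>0$ is chosen so that $\int_0^1\omega=\Omega$.
\begin{enumerate}
\item[(i)] Let $\Omega>\pi$ and $\omega(s)=c_ne^{ns}$. For all large $n$, some point of $\partial R'$ is not reached by any control with at most two arcs. In particular it is not the tip of a curve of class $CL$ or $CC$.
\item[(ii)] Let $\Omega>2\pi$ and $\omega(s)=c_n\cosh\big(n(s-\frac12)\big)$. For all large $n$, some point of $\partial R'$ is not reached by any control with at most three arcs.
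\end{enumerate}
\end{theorem}
\begin{proof}
(i) As $n\to\infty$ we have $\Theta\to0$ on $[0,1)$, so $g(0,\phi)\to\cos[\phi]$ uniformly in $\phi$. Set $\phi_*=\min\{\pi,\Omega-\pi\}$. Fix $n$ so large that $m(0)>0$ and all maximizers of $g(0,\cdot)$ are less than $\phi_*$. They are positive by \eqref{range}. By continuity, there is a compact interval $K\subset(0,\phi_*)$ that contains all maximizers of $g(a,\cdot)$ for all small $a$. We can therefore fix $a>0$ and a maximizer $\phi\in K$ such that
$$2\Theta(a)<\phi,\qquad m(a)\sin\big(\phi-2\Theta(a)\big)>a .$$
Let $u=-1$ on $(0,a)$ and $u=\one_{\{\Theta<\phi+\pi\}}$ on $(a,1)$, and let $q=q[u]$. By \eqref{tail},
$$w:=q(1)=q(a)+m(a)e^{i(\phi-2\Theta(a))},$$
so $\im w>0$. The angle $\chi=\pi+2\Theta(a)-\phi$ lies in $(\Theta(a),\pi)$. Hence $q=p^\chi$ on $[0,a]$, and \eqref{cert} holds.

It follows that $w\in\partial R'$, and that every control $\tilde u$ reaching $w$ satisfies $|\tilde u|=\one_{\{\Theta<\phi+\pi\}}$. Since $\phi+\pi<\Omega$, such a control ends with a straight arc. If it has at most two arcs, then $\tilde u=\pm\one_{\{\Theta<\phi+\pi\}}$. By \eqref{tail} and symmetry, the tips of these two controls are
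$$\overline{q(a)}+m(a)e^{i\phi}\qquad\text{and}\qquad q(a)+m(a)e^{-i\phi}.$$
Now $\im q(a)<0<\im w$. Hence $|w-\overline{q(a)}|<|w-q(a)|=m(a)$, so the first tip is not $w$. The second has negative imaginary part, so it is not $w$ either.

(ii) Now $\Theta\to\Omega/2$ on $(0,1)$, so $g(0,\phi)\to\cos[\Omega/2-\phi]$ uniformly in $\phi$. For large $n$ we have $m(0)>0$, and the maximum is attained at some $\phi\in(\pi,\Omega-\pi)$. Define $a\in(0,1)$ by $\Theta(a)=\phi-\pi$. We have $g(a,\cdot)\le g(0,\cdot)+a$, with equality at $\phi$. So $\phi$ also maximizes $g(a,\cdot)$, and $m(a)=m(0)+a$.

Take $0<\chi<\min\{\Theta(a),\pi/2\}$. Follow $p^\chi$ on $[0,a]$, and continue with the control $\one_{\{|\Theta-\phi|<\pi\}}$. By \eqref{tail}, the tip is $w=p^\chi(a)-m(a)e^{-i\chi}$, and
$$\im w\ge(m(a)-a)\sin\chi>0 .$$
Thus \eqref{cert} holds and $w\in\partial R'$. By \eqref{rigid}, the modulus of any control reaching $w$ takes the values $1,0,1,0$ on the four intervals determined by the levels
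$$0<\chi<\phi-\pi<\phi+\pi<\Omega$$
of $\Theta$. Such a control cannot have fewer than four arcs.
\end{proof}

The bound in (i) increases towards the tip, so the two-arc description fails even for tentacles whose thinner part bends more easily. The proof uses only \eqref{H} and the pointwise limit of $\Theta$. It therefore applies also to $\omega(s)=c_n(1-s)^2e^{ns}$, which vanishes at the tip, as the effective bound of \cite{CLL} does when the parameters of the model are bounded.

\subsection{An interior point missed by smooth controls}
In \cite{CLL} the inclusion $\intr R'\subseteq R$ is deduced from the density of $R$ in $R'$. By Theorem \ref{smooth}, the inclusion is true away from the axis. We show that it can fail on the axis. The value of $\Omega$ below is known in the literature on the Dubins car as the one at which the hole in the reachable set disappears.

\begin{proposition}\label{critical}
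Let $\omega\equiv\Omega=2\pi+\delta$, where $\delta=\arccos(23/27)$. Then $w_*=2\sqrt2/(3\Omega)$ belongs to $\intr R'$ but not to $R$.
\end{proposition}
\begin{proof}
Set $x=\Omega a$. By \eqref{mconst}, $\Omega\,m(a)$ is negative for $x<\delta$, and equals $2\sin((x-\delta)/2)$ for $x\ge\delta$. Testing \eqref{Mxy} with the curve $p^\pi$, we get
$$\Omega\,M(a,w)\ge\Omega\,|\im p^\pi(a)|=2\sin^2\big(\min\{x,\pi\}/2\big)\qquad\text{for all }w\in\CC .$$
On $(0,\pi)$, the function $j(x)=x-2\arcsin(\sin^2(x/2))$ has derivative $1-2\sigma/\sqrt{1+\sigma^2}$, where $\sigma=\sin(x/2)$. Its maximum is thus attained at $x_*=\arccos(1/3)$, and
$$j(x_*)=\arccos(1/3)-\arccos(7/9)=\delta .$$
Hence $\sin((x-\delta)/2)\le\sin^2(x/2)$ on $[\delta,\pi]$, with equality at $x_*$. Since also $\Omega\,m\le2$, condition \eqref{II} holds for every $w\in\CC$.

At $w_*$ we have $\beta=0$, and for $t\in[0,\pi]$
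$$\Omega\,g(0,-t)=-\sin t-(\Omega-\pi+t)\le-\pi<-\Omega w_* .$$
So \eqref{I} is strict at $w_*$, and by continuity it holds nearby. Theorem \ref{main} gives $w_*\in\intr R'$.

Finally, let $a_*=x_*/\Omega$. Since $x_*<\pi/2$, we have
$$p^{\pi/2}(a_*)-w_*=\frac{\sin x_*-i(1-\cos x_*)}{\Omega}-w_*=-\frac{2i}{3\Omega}.$$
By \eqref{head} and Proposition \ref{far}(i), $\chi_{a_*}=\pi/2$ and $M(a_*,w_*)=2/(3\Omega)=m(a_*)$. Thus $w_*\notin S$, and $w_*\notin R$ by Theorem \ref{smooth}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bae} J. Bae, J. H. Bai, B.-Y. Lee, J.-Y. Lee and C.-H. Lee, \emph{On the reachability of 3-dimensional paths with a prescribed curvature bound}, arXiv:2403.18707.
\bibitem{CLL} S. Cacace, A. C. Lai and P. Loreti, \emph{Modeling and optimal control of an octopus tentacle}, SIAM J. Control Optim. 58 (2020), 59--84. Statements and numbering are quoted from arXiv:1811.08229.
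\bibitem{CLL2} S. Cacace, A. C. Lai and P. Loreti, \emph{Optimal reachability and grasping for a soft manipulator}, arXiv:2002.05476.
\bibitem{CLL3} S. Cacace, A. C. Lai and P. Loreti, \emph{Constrained reachability problems for a planar manipulator}, arXiv:2101.08149.
\bibitem{CH} E. J. Cockayne and G. W. C. Hall, \emph{Plane motion of a particle subject to curvature constraints}, SIAM J. Control 13 (1975), 197--220.
\bibitem{Du} L. E. Dubins, \emph{On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents}, Amer. J. Math. 79 (1957), 497--516.
\bibitem{GS} M. Ghomi and J. I. Stavroulakis, \emph{A quantitative Schur comparison theorem for curves in CAT$(k)$ spaces}, arXiv:2607.15106.
\bibitem{OR} J. O'Rourke, \emph{An extension of Cauchy's arm lemma with application to curve development}, in Discrete and Computational Geometry, Lecture Notes in Comput. Sci. 2098, Springer, 2001, 280--291.
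\bibitem{PPF} V. S. Patsko, S. G. Pyatko and A. A. Fedotov, \emph{Three-dimensional reachability set for a nonlinear control system}, J. Comput. Syst. Sci. Int. 42 (2003), 320--328.
\bibitem{Sc} A. Schur, \emph{\"Uber die Schwarzsche Extremaleigenschaft des Kreises unter den Kurven konstanter Kr\"ummung}, Math. Ann. 83 (1921), 143--148.
\bibitem{Su} J. M. Sullivan, \emph{Curves of finite total curvature}, arXiv:math/0606007.
\bibitem{Th} B. Thomaschewski, \emph{Workspaces of continuous robotic manipulators}, Dissertation, Technische Universit\"at Ilmenau, 2002.
\end{thebibliography}

\end{document}
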